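\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsfonts, amssymb, amsmath, enumerate}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\def \P {\mathbb{P}}
\def \R {\mathbb{R}}
\def \e {\varepsilon}
\def \tran {\mathsf{T}}
\def \one {{\bf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Local edge sampling with optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Edge sampling replaces a large network by a sparse weighted one with nearly the same Laplacian. When no machine holds the whole network, the fate of each edge has to be decided from its surroundings. Le showed that sampling $O(\e^{-2}\alpha n\log n)$ edges according to their numbers of common neighbors gives a spectral approximation of accuracy $\e$ with high probability, where $n$ is the number of nodes and $\alpha$ measures local connectivity. In this paper we remove both the logarithm and the probability of failure while keeping the method local. Our method uses three rounds of communication between neighbors, always returns a spectral approximation, and keeps $O(\e^{-2}\alpha n)$ edges in expectation. We prove that no method of bounded radius can improve this bound by more than a constant factor. We also extend the result to weighted networks and show that neighborhood networks allow $\alpha$ to be replaced by a parameter that can be smaller by a factor of order $n$.
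\end{abstract}

\maketitle

\section{Introduction}

Many procedures for network data, including spectral clustering and regression with a smoothness penalty, depend on the network only through its Laplacian. Their cost grows with the number of edges, so it is useful to discard most of the edges beforehand, provided that the Laplacian changes little.

Let $G=(V,E)$ be an undirected network on $V=\{1,\dots,n\}$. For an edge $e=(i,j)$, let $b_e$ be the difference of the $i$th and $j$th standard basis vectors and let $L_e=b_eb_e^\tran$. The Laplacian of $G$ is $L_G=\sum_{e\in E}L_e$. A subgraph $H=(V,E_H)$ with positive weights $w_e$ has Laplacian $L_H=\sum_{e\in E_H}w_eL_e$, and it has the \emph{strong spectral property} if
\begin{equation}\label{eq: spectral}
(1-\e)L_G\preceq L_H\preceq(1+\e)L_G
\end{equation}
in the positive semidefinite order \cite{ST}. Sampling $O(\e^{-2}n\log n)$ edges by effective resistance achieves \eqref{eq: spectral} \cite{SS}, and a careful sequential selection needs only $O(\e^{-2}n)$ edges \cite{BSS}. Both constructions compute with the Laplacian of the entire network.

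Le \cite{Le} proved that local information is enough when adjacent nodes share many neighbors. Write $t_e$ for the number of common neighbors of the two endpoints of $e$, and let
\begin{equation}\label{eq: alpha}
\alpha=\frac1n\sum_{e\in E}\frac{2}{t_e+2}.
\end{equation}
The main result of that paper \cite[Theorem 2.1]{Le} states that $8\e^{-2}\alpha n\log n$ independent draws with probabilities proportional to $2/(t_e+2)$ give \eqref{eq: spectral} with probability at least $1-1/n$. On the ten real networks examined there, $\alpha$ lies between $1.4$ and $4.4$.

The logarithm in this bound cannot be removed by a better analysis. On the complete graph we have $\alpha<1$, and yet $o(n\log n)$ draws leave some node isolated with high probability. The global methods that avoid the logarithm give up the locality that motivated \cite{Le}. In this paper we show that the two goals are compatible. We draw an independent sample without the logarithmic factor and let every node repair it within its own neighborhood. The result has $O(\e^{-2}\alpha n)$ edges in expectation, and this turns out to be the exact order of what local methods can guarantee in terms of $\alpha$, $n$ and $\e$.

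\subsection{Our contributions}
First, in Section~\ref{sec: method} we give a sampling method in which the weight of an edge depends only on the part of the network within distance three of it. Its output satisfies \eqref{eq: spectral} for every outcome of the random choices and has $O(\e^{-2}\alpha n)$ edges in expectation (Theorem~\ref{thm: main}). No assumption is made on the network. Second, in Section~\ref{sec: lower} we prove that every method that looks a bounded distance around each edge must keep $\Omega(\e^{-2}\alpha n)$ edges on some networks, even with unlimited computation and shared randomness (Theorem~\ref{thm: lower}). Third, in Section~\ref{sec: other} we take up a problem posed in \cite[Section 8]{Le}, that of measuring local connectivity through neighborhood networks instead of counts of common neighbors. We obtain a parameter that can replace $\alpha$ in our bound, never exceeds $4\alpha$, and can be bounded when $\alpha$ is of order $n$. Weighted networks are treated in the same section. Section~\ref{sec: computation} describes the distributed implementation. Proofs are in the appendices.

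\subsection{Related work}
The closest work is \cite{Le}. Sotiropoulos and Tsourakakis \cite{SoT} analyze a related scheme whose sampling probabilities are computed from degrees and triangle counts. For arbitrary networks, Koutis and Xu \cite{KX} give a distributed method based on spanners, which takes polylogarithmically many rounds and loses polylogarithmic factors in size. Baumann and Z\"ocklein \cite{BZ} estimate resistances in parallel from low diameter decompositions and then oversample by a logarithmic factor. Sparsifiers of size $O(\e^{-2}n)$ can be computed centrally in nearly linear time \cite{LS}. To our knowledge, no earlier method of bounded radius attains $O(\e^{-2}\alpha n)$ edges, even for fixed $\alpha$ and $\e$.

Our analysis builds on several known ideas. That a small modification of a sparse random graph can restore spectral concentration goes back to \cite{FO,LLV}. We use the barrier functions of Marcus, Spielman and Srivastava \cite{MSS}, applied to the expected product of two determinants introduced by Kyng, Luh and Song \cite{KLS}. Lemmas~\ref{lem: coefficients} and~\ref{lem: shift} below are variants of estimates in \cite{AO,KLS}. These works show that a good rounding exists. More recently, Akbas and Sra \cite{AS}, using a law tilted by a determinant, and Ercan \cite{Er} obtained distributions on good roundings with small relative entropy with respect to a product law. Our Lemma~\ref{lem: coupling} is in the same spirit, but gives a coupling with a separate guarantee for each edge, which we use to coordinate overlapping neighborhoods. The matrix supermartingale in Lemma~\ref{lem: allowance} is adapted from the online sampling analysis of Cohen, Musco and Pachocki \cite{CMP}.

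\section{Edge sampling with local repair}\label{sec: method}

For a node $k$, let $N[k]$ consist of $k$ and its neighbors, and let $E_k$ be the set of edges with both endpoints in $N[k]$. Thus $e\in E_k$ exactly when $k$ is an endpoint of $e$ or one of the $t_e$ common neighbors. We give $e$ a \emph{score} $\tau_e$ and divide it among these nodes in \emph{shares} $a_{ek}$, and we give each node a \emph{budget} $M_k$:
\begin{equation}\label{eq: triangle choice}
\tau_e=\frac{4}{t_e+4},\qquad
a_{ek}=\frac{1+\one(k\in e)}{t_e+4}\quad (e\in E_k),\qquad
M_k=\frac12\sum_{e\ni k}L_e .
\end{equation}
The shares of an edge sum to one, so the matrices $\Lambda_k=\sum_{e\in E_k}a_{ek}L_e$ sum to $L_G$. Node $k$ is responsible for approximating $\Lambda_k$. Below, $\pm X\preceq Y$ stands for $-Y\preceq X\preceq Y$, and for a fixed edge $e$ a sum over $k$ runs over those $k$ with $e\in E_k$.

\begin{algo}(Sampling with local repair)\label{alg: main}
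Given $\e\in(0,1)$, put $\delta=\e/12$ and $p_e=4\tau_e/\delta^2$.
\begin{enumerate}[1.]
\item \emph{Sample.} Draw independent uniform variables $U_e\in(0,1)$ and let $S=\{e:U_e\le p_e\}$. Set $y_e=0$ for $e\in S$ and $y_e=p_e/U_e^2$ for $e\notin S$.
\item \emph{Proposals.} Each node $k$ finds weights $w_{ek}\ge0$, $e\in E_k$, that minimize
\begin{equation}\label{eq: program}
\sum_{e\in E_k\setminus S}\frac{w_{ek}}{y_e}
\quad\text{subject to}\quad
\pm\Big(\sum_{e\in E_k}w_{ek}L_e-\Lambda_k\Big)\preceq5\delta(M_k+\Lambda_k).
\end{equation}
\item \emph{Allowances.} Each node $k$ starts from $B=M_k$ and visits the edges $e\in E_k$ in lexicographic order. With inverses taken on the range of $M_k$, it computes
$$
R_{ek}=b_e^\tran(B+a_{ek}L_e)^{-1}b_e,\qquad
h_{ek}=\frac{a_{ek}y_e}{1+a_{ek}y_eR_{ek}},
$$
and replaces $B$ by $B+(a_{ek}-h_{ek})L_e$.
\item \emph{Output.} Let $w_e=\sum_kw_{ek}$ and $h_e=\sum_kh_{ek}$. Put $e$ in $H$ with weight $w_e$ if $w_e>\delta h_e$, and discard it otherwise.
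\end{enumerate}
\end{algo}

The feasible set of \eqref{eq: program} is compact and convex, and it contains the point $w_{ek}=a_{ek}$. If there are several minimizers we take the one of least Euclidean norm. The following theorem is our main result.

\begin{theorem}[Local sampling without the logarithm]\label{thm: main}
Let $G$ be an undirected network, let $\alpha$ be given by \eqref{eq: alpha}, and let $\e\in(0,1)$. The network $H$ produced by Algorithm~\ref{alg: main} with the choice \eqref{eq: triangle choice} always satisfies the strong spectral property \eqref{eq: spectral}. Moreover,
$$
\E|S|\le1152\,\e^{-2}\alpha n\qquad\text{and}\qquad\E|E_H\setminus S|\le24\,\alpha n .
$$
In particular, $\E|E_H|\le1200\,\e^{-2}\alpha n$.
\end{theorem}

When $\alpha$ is bounded, Theorem~\ref{thm: main} matches the order of the global construction of \cite{BSS}. By \cite[Theorem 3.2]{Le}, this is the case for all networks whose curvature is bounded below by a positive constant. The size bound can also be made to hold with high probability, at the price of one global comparison. Run $\lceil\log_2n\rceil$ independent copies in parallel and retain the smallest output. By Markov's inequality it has at most $2400\,\e^{-2}\alpha n$ edges with probability at least $1-1/n$, and \eqref{eq: spectral} still holds with certainty.

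To see the purpose of the steps, suppose that each node sparsified $\Lambda_k$ on its own by the method of \cite{BSS}. A node of degree $d_k$ would use $O(\e^{-2}d_k)$ edges, and the union of these choices could be all of $E$. The $t_e+2$ nodes that share an edge must therefore nearly agree on whether to use it. Step 2 coordinates them through common random prices: sampled edges are free, and any other edge costs $1/y_e$ per unit of weight. This makes it unlikely that a given node uses a given unsampled edge. Since $t_e$ is unbounded, however, many unsampled edges may still be used by a few nodes each. Step 3 deals with them. The allowances always satisfy $\sum_eh_eL_e\preceq2L_G$, so all proposals of total weight at most $\delta h_e$ can be ignored simultaneously. No union bound over nodes or edges is needed.

The proof uses only three properties of the choice \eqref{eq: triangle choice}, so we state it in a general form. In this form $G$ may have positive edge weights $W_e$. We then multiply $b_e$ by $\sqrt{W_e}$, so that $L_G=\sum_eL_e$ still holds, and an edge of $H$ receives the weight $w_eW_e$.

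\begin{theorem}[Local sampling with general budgets]\label{thm: general}
Let $G$ be an undirected weighted network. Suppose that we are given sets $E_k\subseteq E$, positive semidefinite matrices $M_k$, scores $\tau_e>0$ and shares $a_{ek}>0$ for $e\in E_k$ such that
\begin{equation}\label{eq: cover}
\sum_kM_k\preceq L_G,\qquad
\sum_ka_{ek}=1\ \ (e\in E),\qquad
a_{ek}L_e\preceq\tau_eM_k\ \ (e\in E_k).
\end{equation}
Then for every $\e\in(0,1)$ the output of Algorithm~\ref{alg: main} always satisfies \eqref{eq: spectral}, and
$$
\E|S|\le576\,\e^{-2}\sum_{e\in E}\tau_e,\qquad
\E|E_H\setminus S|\le12\sum_{e\in E}\tau_e .
$$
\end{theorem}

The main task in the proof is to exhibit a cheap feasible point of \eqref{eq: program}. We round the shares one edge at a time using the variables $U_e$, with probabilities tilted by a real stable polynomial that accounts for the edges still to come. Each probability is at most doubled by the tilt. An edge is postponed if rounding it would be unsafe, and a supermartingale argument shows that this happens with probability at most $\delta$. Postponed edges have not revealed their variables $U_e$, so the procedure can be applied to them again. The polynomials appear only in the analysis; see Appendix~\ref{app: method}.

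\section{A lower bound for local methods}\label{sec: lower}

In this section we show that the size in Theorem~\ref{thm: main} is optimal. We say that a sampling method has \emph{radius} $r$ if the weight it assigns to an edge $(i,j)$, with weight zero meaning that the edge is discarded, is determined by $n$, a random seed, and the labelled subgraph induced by the nodes within distance $r$ of $\{i,j\}$. The seed is independent of the network and may be shared by all nodes. Algorithm~\ref{alg: main} has radius three (see Section~\ref{sec: computation}).

\begin{theorem}[Lower bound on the sample size]\label{thm: lower}
Let $r\ge1$ and $D\ge2$ be integers and let $\e\in(0,1/4]$. There are arbitrarily large connected networks $G$ with $3D/4\le\alpha\le D$ for which the following holds. If a method of radius $r$ achieves \eqref{eq: spectral} with probability at least $1/2$ on every connected network with $\alpha\le D$, then its output on $G$ satisfies
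$$
\E|E_H|\ge\frac{\alpha n}{64\,\e^2}.
$$
\end{theorem}

The networks in Theorem~\ref{thm: lower} are unions of cliques in which each node lies in $D$ cliques and the cliques form no short cycles. Like all networks, they have sparsifiers with $O(\e^{-2}n)$ edges. A local method, however, cannot tell whether the nodes of a clique are also connected by distant paths, and so it has to approximate each clique separately. The factor $\alpha$ is thus the worst-case price of locality. The proof combines the standard indistinguishability argument for graphs of large girth \cite{Linial} with a version of the degree bound for sparsifiers of a clique in \cite{BSS}.

\section{Using other local information}\label{sec: other}

\subsection{Neighborhood networks}
The budgets in \eqref{eq: triangle choice} use only the edges at $k$, although node $k$ sees all of $E_k$. Let $G_k$ be the network $(N[k],E_k)$ in which $e$ has weight
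$$
\frac{1}{2(t_e+2)}+\frac{\one(k\in e)}{4},
$$
and let $\rho_k(e)$ be the effective resistance between the endpoints of $e$ in $G_k$. Combining these resistances in parallel, we define
\begin{equation}\label{eq: ego choice}
\tau_e=\Big(\sum_k\frac1{\rho_k(e)}\Big)^{-1},\qquad
a_{ek}=\frac{\tau_e}{\rho_k(e)},\qquad M_k=L_{G_k},\qquad
\alpha^*=\frac1n\sum_{e\in E}\tau_e .
\end{equation}
These quantities can again be computed within a bounded radius.

\begin{corollary}[Sampling using neighborhood networks]\label{cor: ego}
For every undirected network, $\alpha^*\le4\alpha$. With the choice \eqref{eq: ego choice}, the output of Algorithm~\ref{alg: main} always satisfies \eqref{eq: spectral}, and $\E|E_H|\le600\,\e^{-2}\alpha^*n$.
\end{corollary}

The gain can be large. Take the complete bipartite graph $K_{m,m}$ and add a hub adjacent to all nodes, so that $n=2m+1$. Each bipartite edge has one common neighbor, hence $\alpha\ge2m^2/(3n)$ is of order $n$. The neighborhood network of the hub contains $K_{m,m}$ with weights $1/6$, and an edge of the unweighted $K_{m,m}$ has resistance $(2m-1)/m^2$. So $\tau_e\le12/m$ for the bipartite edges. The $2m$ edges at the hub have $\tau_e\le8/(t_e+4)\le 8/m$, as shown in the proof of the corollary. Therefore $\alpha^*\le(12m+16)/n\le10$.

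\subsection{Weighted networks}
For a weighted network, an edge $e=(i,j)$ and a common neighbor $k$, let
$$
\theta_{ek}=\frac{2W_{ik}W_{jk}}{W_{ij}(W_{ik}+W_{jk})}.
$$
Let $t_e$ be the sum of $\theta_{ek}$ over the common neighbors, and define $\alpha$ by \eqref{eq: alpha}. For unit weights these agree with the earlier definitions. Put $\theta_{ei}=\theta_{ej}=2$.

\begin{corollary}[Sampling weighted networks]\label{cor: weighted}
Theorem~\ref{thm: main} holds for weighted networks, with $\tau_e$ and $M_k$ as in \eqref{eq: triangle choice} and $a_{ek}=\theta_{ek}/(t_e+4)$.
\end{corollary}

\section{Distributed computation}\label{sec: computation}

With the choice \eqref{eq: triangle choice}, Algorithm~\ref{alg: main} takes three rounds of communication. In the first round, adjacent nodes exchange their lists of neighbors. Node $k$ then knows $E_k$, and the endpoints of each edge know $t_e$. In the second round, the smaller endpoint of each edge draws $U_e$ and sends $(t_e,U_e)$ to its neighbors. Each node can now carry out Steps 2 and 3. In the third round, node $k$ returns $(w_{ek},h_{ek})$ to the endpoints of $e$, which carry out Step 4. No node needs to know $n$ or $\alpha$, and the weight of an edge depends only on the variables $U_e$ and the subgraph within distance three of it.

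The program \eqref{eq: program} is a semidefinite program with $|E_k|$ variables and two matrix constraints of order $d_k$, and Step 3 consists of $|E_k|$ rank-one updates. It is not necessary to solve \eqref{eq: program} to optimality. The proof shows that any feasible proposals give \eqref{eq: spectral}. If their costs exceed the minima by at most $\zeta$ in total, the bound on $\E|E_H|$ increases by at most $\zeta/\delta$.

\section{Discussion}
We have shown that $\e^{-2}\alpha n$ is the optimal order of the sample size for methods of bounded radius. The improvement over \cite{Le} is asymptotic: our constants are much larger, we have not tried to optimize them, and we have not evaluated the method numerically. The local computation is also heavier than independent sampling, especially at nodes of large degree, and messages have length proportional to node degrees. It would be interesting to know whether the same size can be reached in a bounded number of rounds with short messages once the numbers $t_e$ are known.

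\appendix

\section{Proofs of results in Section~\ref{sec: method}}\label{app: method}

\subsection{Real stable polynomials}
A polynomial with real coefficients is \emph{real stable} if it does not vanish when all its variables have positive imaginary part. We call it \emph{admissible} if, in addition, it is positive whenever all its variables are real and nonnegative. We use the following known facts. Part (i) is \cite[Proposition 2.4]{BB08}. For (ii) see \cite[Lemma 2.4]{Wagner} and, for the last operation, \cite{LiebSokal} or \cite[Theorem 1.3]{BB10}, applied to the stable symbol $1-vz_iz_j$. Part (iii) is in \cite[Section 5]{MSS}.

\begin{theorem}[Properties of real stable polynomials]\label{thm: stable}
\leavevmode
\begin{enumerate}[(i)]
\item If $X_0$ is real symmetric and $X_1,\dots,X_m$ are real positive semidefinite matrices, then $\det(X_0+\sum_iz_iX_i)$ is real stable or identically zero.
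\item The real stable polynomials, together with zero, are closed under products, real translations, fixing a variable at a real value, identifying two variables, and the operators $1-v\,\partial_{z_i}\partial_{z_j}$ with $v\ge0$.
\item If $Q$ is admissible, then on the nonnegative orthant each function $\partial_{z_i}\log Q$ is nonnegative, and it is nonincreasing and convex in every coordinate.
\end{enumerate}
\end{theorem}

In the next two lemmas $Q$ is an admissible polynomial of degree at most one in each of two variables $z$ and $z'$, and $u$ is the vector of the remaining variables. (Primes never denote derivatives.) For $u\ge0$ we write
\begin{equation}\label{eq: expansion}
Q(z,z',u)=A(u)\big[1+\beta(u)z+\beta'(u)z'+\gamma(u)zz'\big],\qquad\sigma=\beta+\beta',
\end{equation}
where $A(u)=Q(0,0,u)>0$. The symbol $\partial$ stands for the derivative in any one coordinate of $u$.

\begin{lemma}\label{lem: coefficients}
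For all $u\ge0$,
$$
\beta,\beta'\ge0,\qquad0\le\gamma\le\beta\beta'\le\sigma^2/4,\qquad
\partial\sigma\le0,\qquad\sigma\,\partial\sigma\le\partial\gamma\le0 .
$$
\end{lemma}

\begin{proof}
At $z=z'=0$ we have $\beta=\partial_z\log Q$, $\beta'=\partial_{z'}\log Q$ and $\gamma-\beta\beta'=\partial_z\partial_{z'}\log Q$. So Theorem~\ref{thm: stable}(iii) gives $\beta,\beta'\ge0$, $\partial\sigma\le0$ and $\gamma\le\beta\beta'$. It also gives $\partial_zQ=A(\beta+\gamma z')\ge0$ for all $z'\ge0$, whence $\gamma\ge0$. The polynomial $Q(t,t,u)$ is admissible, so the function
$$
\phi(t)=\partial\log Q(t,t,u)-\partial\log Q(0,0,u)
=\frac{t\,\partial\sigma+t^2\,\partial\gamma}{1+t\sigma+t^2\gamma}
$$
is nonpositive and convex for $t\ge0$. Taking $t$ large gives $\partial\gamma\le0$. Since $\phi(t)=t\,\partial\sigma+t^2(\partial\gamma-\sigma\,\partial\sigma)+O(t^3)$ as $t\to0$, convexity gives $\partial\gamma\ge\sigma\,\partial\sigma$.
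\end{proof}

\begin{lemma}\label{lem: shift}
Let $v\ge0$ and $\kappa\ge v\sigma(0)$. Then the polynomial
$$
\tilde Q(z,z',u)=\big((1-v\,\partial_z\partial_{z'})Q\big)(z+\kappa,z'+\kappa,u)
$$
is admissible, and at the origin
$$
\partial\log\tilde Q\le\partial\log Q,\qquad
(\partial_z+\partial_{z'})\log\tilde Q\le(\partial_z+\partial_{z'})\log Q .
$$
\end{lemma}

\begin{proof}
Put $g=\kappa\sigma+(\kappa^2-v)\gamma$. For $u\ge0$,
$$
\tilde Q=A\big[1+g+(\beta+\kappa\gamma)z+(\beta'+\kappa\gamma)z'+\gamma zz'\big].
$$
By Lemma~\ref{lem: coefficients}, $v\sigma\le\kappa$ for all $u\ge0$, and so $g\ge\kappa\sigma-v\sigma^2/4\ge0$. Hence $\tilde Q$ is positive on the nonnegative orthant, and it is real stable by Theorem~\ref{thm: stable}(ii). The first inequality holds because
$$
\partial g=\kappa\,\partial\sigma+\kappa^2\,\partial\gamma-v\,\partial\gamma
\le(\kappa-v\sigma)\,\partial\sigma\le0 .
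$$
The second reads $(\sigma+2\kappa\gamma)/(1+g)\le\sigma$, and it holds because
$\sigma g\ge\kappa\sigma^2-v\sigma\gamma\ge\kappa(\sigma^2-\gamma)\ge3\kappa\gamma$.
\end{proof}

\subsection{Rounding with prescribed random variables}
The next lemma is the key step. The set $T$ consists of the postponed edges.

\begin{lemma}[Rounding with postponement]\label{lem: coupling}
Let $M$ be positive definite and $\eta\in(0,1)$. For $e$ in a finite set $F$, let $b_e$ be vectors, $L_e=b_eb_e^\tran$, and let $a_e,\tau_e>0$ satisfy $a_eb_e^\tran M^{-1}b_e\le\tau_e$. Let $U_e$, $e\in F$, be independent and uniform on $(0,1)$. There are a set $T\subseteq F$ and weights $w_e\ge0$, both functions of $(U_e)_{e\in F}$, with the following properties.
\begin{enumerate}[(a)]
\item $\pm\sum_{e\in F}(w_e-a_e)L_e\preceq\eta\big(M+\sum_{e\in F}a_eL_e\big)$.
\item If $e\in T$ then $w_e=a_e$. If $e\notin T$ then $w_e\le(2a_e/U_e)\,\one(U_e\le4\tau_e/\eta^2)$.
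\item $\P(e\in T)\le\eta$ for every $e$, and $e\notin T$ whenever $4\tau_e>\eta^2$.
\item For each $F'\subseteq F$, the event $\{T=F'\}$ is determined by $(U_e)_{e\notin F'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_e=2\tau_e/\eta^2$. If $q_e>1/2$, we set $w_e=a_e$ and leave $e$ out of $T$. This satisfies (b) and contributes nothing to the left side of (a). We may therefore assume that $F=\{1,\dots,m\}$ and that $q_e\le1/2$ for all $e$.

Let $\nu_e$ be the law of a variable that equals $a_e/q_e-a_e$ with probability $q_e$ and $-a_e$ otherwise. It has mean zero and variance $v_e=a_e^2(1-q_e)/q_e$. We will choose numbers $\xi_1,\dots,\xi_m$ in turn and set $w_e=a_e+\xi_e$. Put
$$
Y=\eta\Big(M+\sum_{e\in F}a_eL_e\Big),\qquad Z_e=\sum_{f\le e}\xi_fL_f .
$$
For $0\le e\le m$, define polynomials in $z_0$ and $(z_f,z_f')_{f>e}$ by
\begin{align*}
P_e&=\det\Big(Y-Z_e+z_0M+\sum_{f>e}z_fL_f\Big)\det\Big(Y+Z_e+z_0M+\sum_{f>e}z'_fL_f\Big),\\
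Q_e&=\prod_{f>e}\big(1-v_f\,\partial_{z_f}\partial_{z'_f}\big)P_e .
\end{align*}
By Theorem~\ref{thm: stable}, $Q_e$ is real stable or zero, so it is admissible as soon as it is positive on the nonnegative orthant. Since $L_f$ has rank at most one, $Q_e$ has degree at most one in each of $z_f$ and $z_f'$. For admissible $Q$, let $\Psi_f(Q)$ be the value of $(\partial_{z_f}+\partial_{z'_f})\log Q$ at the origin; it is nonnegative.

\smallskip
\emph{The initial polynomial.} The polynomial
$$
\det\Big(\eta M+z_0M+\sum_fz_fL_f\Big)\det\Big(\eta M+z_0M+\sum_fz'_fL_f\Big)
$$
is admissible, and for it $\Psi_f=2b_f^\tran M^{-1}b_f/\eta\le\eta q_f/a_f$. This bound implies $v_f\Psi_f\le\eta a_f$. Apply Lemma~\ref{lem: shift} successively for $f=1,\dots,m$ to the pair $(z_f,z_f')$, with $v=v_f$ and $\kappa=\eta a_f$. None of $\Psi_1,\dots,\Psi_m$ increases in any application, so the hypothesis of the lemma holds each time. Translations commute with derivatives, and hence the final polynomial is $Q_0$. Thus $Q_0$ is admissible and
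\begin{equation}\label{eq: initial}
\Psi_f(Q_0)\le\eta q_f/a_f\qquad\text{for all }f .
\end{equation}

\emph{One step.} Suppose that $\xi_1,\dots,\xi_{e-1}$ have been chosen as functions of $U_1,\dots,U_{e-1}$ and that $Q_{e-1}$ is admissible. We choose $\xi_e$ so that $Q_e$ is admissible and
\begin{equation}\label{eq: supermartingale}
\E\big[\Psi_f(Q_e)\mid U_1,\dots,U_{e-1}\big]\le\Psi_f(Q_{e-1})\qquad\text{for all }f>e .
\end{equation}
Expand $Q_{e-1}$ as in \eqref{eq: expansion} with $(z,z')=(z_e,z_e')$. Note that $\Psi_f(Q_{e-1})=\Psi_f(A)$ for $f>e$ and $\Psi_e(Q_{e-1})=\sigma(0)$. To pass from $Q_{e-1}$ to $Q_e$ we remove the operator $1-v_e\partial_z\partial_{z'}$, which adds $v_eA\gamma$, and substitute $(z,z')=(-\xi_e,\xi_e)$. So if $\xi_e=\xi$, then $Q_e$ equals
\begin{equation}\label{eq: child}
Q^{\xi}=A\big[1+\xi(\beta'-\beta)+(v_e-\xi^2)\gamma\big].
\end{equation}

If $a_e\sigma(0)\ge q_e$, we put $e$ in $T$ and set $\xi_e=0$, without reading $U_e$. Then $Q_e=A(1+v_e\gamma)$ is positive for $u\ge0$, and \eqref{eq: supermartingale} holds because $\partial\gamma\le0$.

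If $a_e\sigma(0)<q_e$, we leave $e$ out of $T$. Both points $\xi$ in the support of $\nu_e$ satisfy $|\xi|\le a_e/q_e$, and hence $|\xi|\sigma(u)\le|\xi|\sigma(0)<1$ for $u\ge0$. Since $0\le\gamma\le\beta\beta'$,
$$
Q^\xi\ge A(1-\xi\beta)(1+\xi\beta')>0\qquad\text{for }u\ge0,
$$
so both choices give admissible polynomials. By \eqref{eq: child}, $\sum_\xi\nu_e(\xi)Q^\xi=A$. Therefore
$$
\mu(\xi)=\nu_e(\xi)\,\frac{Q^\xi(0)}{A(0)}
$$
is a probability distribution on the same two points. Let $\xi^*=a_e/q_e-a_e$. We set $\xi_e=\xi^*$ if $U_e\le\mu(\xi^*)$, and $\xi_e=-a_e$ otherwise. Then \eqref{eq: supermartingale} holds with equality, because
$$
\sum_\xi\mu(\xi)\Psi_f(Q^\xi)
=\frac{1}{A(0)}\sum_\xi\nu_e(\xi)\,(\partial_{z_f}+\partial_{z_f'})Q^\xi(0)=\Psi_f(A).
$$
Since $q_e\le1/2$, we have $v_e\le(\xi^*)^2$, and \eqref{eq: child} gives $\mu(\xi^*)\le q_e(1+\xi^*\sigma(0))\le2q_e$. So either $w_e=0$, or $U_e\le2q_e$ and $w_e=a_e/q_e\le2a_e/U_e$. This proves (b).

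\smallskip
\emph{Conclusion.} The last polynomial $Q_m=\det(Y-Z_m+z_0M)\det(Y+Z_m+z_0M)$ has no root $z_0\ge0$. As $M$ is positive definite, so are $Y-Z_m$ and $Y+Z_m$, which gives (a). Markov's inequality, \eqref{eq: supermartingale} and \eqref{eq: initial} give
$$
\P(e\in T)\le\frac{a_e}{q_e}\,\E\Psi_e(Q_{e-1})\le\frac{a_e}{q_e}\,\Psi_e(Q_0)\le\eta,
$$
which is (c). Finally, the construction never reads $U_e$ for $e\in T$, so changing these variables does not change its course. This proves (d).
\end{proof}

\subsection{Analysis at one node}
In the next two lemmas we assume \eqref{eq: cover}, fix $k$, and work on the range of $M_k$. By the last condition in \eqref{eq: cover}, this space contains $b_e$ for every $e\in E_k$, and
\begin{equation}\label{eq: leverage}
a_{ek}\,b_e^\tran M_k^{-1}b_e\le\tau_e .
\end{equation}

\begin{lemma}[Cost of the proposals]\label{lem: cost}
The expected minimum in \eqref{eq: program} is at most $128\,\delta^2\sum_{e\in E_k}a_{ek}\tau_e$.
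\end{lemma}

\begin{proof}
We build a feasible point in stages. Let $\eta_1=\dots=\eta_4=\delta$ and $\eta_{4+j}=2^{-j}\delta$ for $j\ge1$, so that $\sum_\ell\eta_\ell=5\delta$. Put $T_0=E_k$. At stage $\ell$, apply Lemma~\ref{lem: coupling} with $F=T_{\ell-1}$, $M=M_k$, $a_e=a_{ek}$, $\eta=\eta_\ell$ and the variables $U_e$ of Algorithm~\ref{alg: main}. Call the resulting set $T_\ell$. The edges of $T_{\ell-1}\setminus T_\ell$ are \emph{settled} at stage $\ell$, and they retain the weights $w_e$ assigned at that stage. By (c), all edges are settled after finitely many stages.

Postponed edges have weight $a_{ek}$, so $\sum_e(w_e-a_{ek})L_e$ is the sum of the errors made in the individual stages. By (a), the final weights are feasible for \eqref{eq: program}.

By (d), an event of the form $\{T_1=F_1,\dots,T_\ell=F_\ell\}$ is determined by $(U_e)_{e\notin F_\ell}$. Hence, conditionally on $T_1,\dots,T_\ell$, the variables $(U_e)_{e\in T_\ell}$ are independent and uniform. So (c) applies conditionally at every stage, and for $j\ge1$
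$$
\P(e\in T_{3+j})\le\eta_1\cdots\eta_{3+j}=\delta^{3+j}\,2^{-j(j-1)/2}.
$$

By (b), an edge settled in the first four stages either lies in $S$ or has weight zero, so it costs nothing. An edge $e\notin S$ settled at stage $4+j$ costs
$$
\frac{w_e}{y_e}\le\frac{2a_{ek}U_e}{p_e}\,\one(U_e\le4^jp_e).
$$
Conditionally on $e\in T_{3+j}$ the variable $U_e$ is uniform, and the right side has mean at most $16^ja_{ek}p_e$. The expected cost of $e$ is therefore at most
$$
16\,\delta^4a_{ek}p_e\sum_{j\ge1}(16\delta)^{j-1}2^{-j(j-1)/2}.
$$
The series is largest when $16\delta=4/3$. In that case its first terms are $1$, $2/3$ and $2/9$, and each later term is at most one sixth of the previous one. So the series is less than $2$, and the expected cost of $e$ is at most $32\,\delta^4a_{ek}p_e=128\,\delta^2a_{ek}\tau_e$.
\end{proof}

\begin{lemma}[Allowances]\label{lem: allowance}
Step 3 of Algorithm~\ref{alg: main} is well defined, and we always have $0\le h_{ek}\le a_{ek}y_e$ and $\sum_{e\in E_k}h_{ek}L_e\preceq M_k+\Lambda_k$. Moreover, for every $e\in E_k$,
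$$
\E\Big[\one(e\notin S)\Big(a_{ek}-\frac{h_{ek}}{y_e}\Big)\Big]\le a_{ek}\tau_e .
$$
\end{lemma}

\begin{proof}
The variables $y_e$ are independent and bounded, and $\E y_e\le\int_{p_e}^\infty p_et^{-2}\,dt=1$. Consider the visit to $e$, and write $a,y,R,h$ for $a_{ek},y_e,R_{ek},h_{ek}$. Suppose that the current matrix $B$ is positive definite, as it is initially. Let $\hat B=B+aL_e$ and $x=\hat B^{-1}b_e$. Then $aR<1$ because $\hat B-aL_e$ is positive definite. The updated matrix $B_+=\hat B-hL_e$ is positive definite because $hR<1$. In particular, the final matrix $M_k+\Lambda_k-\sum_eh_{ek}L_e$ is positive definite. This proves the first assertions.

Since $h/(1-hR)=ay$, the Sherman--Morrison formula gives
$$
B_+^{-1}=\hat B^{-1}+ay\,xx^\tran,\qquad
B^{-1}=\hat B^{-1}+\frac{a}{1-aR}\,xx^\tran .
$$
The variable $y$ is independent of $B$ and $\E y\le1$, so $\E[B_+^{-1}\mid B]\preceq B^{-1}$. By induction, $\E B^{-1}\preceq M_k^{-1}$ at every visit. Using $\hat B\succeq B$ and \eqref{eq: leverage}, we get $a\E R\le\tau_e$. Finally, if $e\notin S$ then $a-h/y\le a^2yR$, and $\E[a^2yR]\le a^2\E R\le a\tau_e$.
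\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm: general}]
By \eqref{eq: cover}, $\sum_k\Lambda_k=L_G$ and $\sum_k(M_k+\Lambda_k)\preceq2L_G$. Summing the constraints in \eqref{eq: program} and the matrix inequality of Lemma~\ref{lem: allowance} over $k$, we obtain
$$
\pm\Big(\sum_{e\in E}w_eL_e-L_G\Big)\preceq10\delta L_G,\qquad
\sum_{e\in E}h_eL_e\preceq2L_G .
$$
Discarded edges satisfy $w_e\le\delta h_e$, so $0\preceq\sum_{e\notin E_H}w_eL_e\preceq2\delta L_G$. It follows that $(1-12\delta)L_G\preceq L_H\preceq(1+10\delta)L_G$, which implies \eqref{eq: spectral}.

Next, $\E|S|\le\sum_ep_e=576\,\e^{-2}\sum_e\tau_e$. For $e\notin S$ we claim that
\begin{equation}\label{eq: indicator}
\one(e\in E_H)\le\frac{w_e}{\delta y_e}+\Big(1-\frac{h_e}{y_e}\Big)
=\frac1\delta\sum_k\frac{w_{ek}}{y_e}+\sum_k\Big(a_{ek}-\frac{h_{ek}}{y_e}\Big).
\end{equation}
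Indeed, both terms are nonnegative because $h_e\le y_e$, and their sum exceeds one if $w_e>\delta h_e$. Sum \eqref{eq: indicator} over $e\notin S$ and take expectations. Lemmas~\ref{lem: cost} and~\ref{lem: allowance} give
$$
\E|E_H\setminus S|\le(128\,\delta+1)\sum_k\sum_{e\in E_k}a_{ek}\tau_e\le12\sum_{e\in E}\tau_e,
$$
since $\delta<1/12$ and the shares of each edge sum to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
We check \eqref{eq: cover} for the choice \eqref{eq: triangle choice}. Each edge has two endpoints, so $\sum_kM_k=L_G$, and the shares of $e$ sum to $(t_e+2\cdot2)/(t_e+4)=1$. If $k$ is an endpoint of $e$ then $2L_e\preceq4M_k$. If $k$ is a common neighbor of the endpoints $i$ and $j$, then for every $x\in\R^n$
$$
(x_i-x_j)^2\le2(x_i-x_k)^2+2(x_j-x_k)^2\le4\,x^\tran M_kx,
$$
so $L_e\preceq4M_k$. In both cases $a_{ek}L_e\preceq\tau_eM_k$. Since $\sum_e\tau_e\le2\alpha n$, the result follows from Theorem~\ref{thm: general}.
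\end{proof}

\section{Proofs of results in Section~\ref{sec: lower}}

\begin{lemma}\label{lem: clique}
Let $\e\in(0,1/4]$ and let $s\ge1/(4\e^2)$ be an integer. Every weighted subgraph $H$ of the complete graph $K$ on $s$ nodes that satisfies \eqref{eq: spectral} with $G=K$ has at least $s/(32\e^2)$ edges.
\end{lemma}

\begin{proof}
Let a node $i$ have $d$ neighbors in $H$. It suffices to show that $d\ge1/(16\e^2)$. This is clear if $d\ge s/4$, so assume that $d<s/4$. Since $s\ge4$, the weighted degree of $i$ is at least $(1-\e)(s-1)\ge s/2$. Hence $\sum_j(w_{ij}-1)\ge s/4$, where $j$ runs over the neighbors of $i$ in $H$. On the other hand, $\|L_H-L_K\|\le\e\|L_K\|=\e s$, so the $i$th column of $L_H-L_K$ has Euclidean norm at most $\e s$. By the Cauchy--Schwarz inequality,
$$
(s/4)^2\le d\sum_j(w_{ij}-1)^2\le d\,\e^2s^2,
$$
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
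Let $s=\lceil1/(4\e^2)\rceil\ge4$. For all $D,s\ge2$ there are finite bipartite graphs of arbitrarily large girth in which all vertices on one side have degree $D$ and all vertices on the other side have degree $s$ \cite{FLSUW}. Let $\Gamma$ be a connected component of such a graph with girth at least $4r+6$, and call its two sides $V$ and $\mathcal K$, respectively. Taking the girth large makes $n=|V|$ as large as we wish. Identify each $K\in\mathcal K$ with its set of $s$ neighbors, and let $G$ be the network on $V$ in which each of these sets forms a clique.

The network $G$ is connected. Since $\Gamma$ has no cycles of length four or six, the cliques are edge-disjoint and every triangle lies in one of them. Hence $t_e=s-2$ for all edges. There are $Dn/s$ cliques, so $\alpha=D(s-1)/s\in[3D/4,D]$.

Fix $K\in\mathcal K$ and let $V_K$ be the set of nodes within distance $r$ of $K$ in $G$. The ball of radius $2r+2$ around $K$ in $\Gamma$ induces a tree. Consequently the induced network $G[V_K]$ can be built from $K$ by repeatedly attaching a clique at a single existing node. Extend $G[V_K]$ to a spanning subgraph $G'$ of $G$ by joining each node outside $V_K$ to one of its neighbors that is closer to $K$. Then $G'$ is connected and is built from $K$ in the same way, the new cliques having size two. A clique of size $b$ in this construction contributes $b-1$ to the sum in \eqref{eq: alpha}, so the parameter of $G'$ is $(n-1)/n\le D$.

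The method therefore succeeds on $G'$ with probability at least $1/2$. Any vector on $K$ extends to a vector on $V$ that is constant on each of the other cliques of $G'$. Testing \eqref{eq: spectral} on these extensions shows that, whenever the method succeeds on $G'$, the restriction of its output to $K$ satisfies \eqref{eq: spectral} for $K$. By Lemma~\ref{lem: clique}, the expected number of edges of $K$ kept on input $G'$ is at least $s/(64\e^2)$.

Since $G'\subseteq G$ and $G'[V_K]=G[V_K]$, every edge of $K$ has the same labelled neighborhood of radius $r$ in $G$ and in $G'$. For each value of the seed the method thus keeps the same edges of $K$ on both inputs. Summing over the $Dn/s$ cliques, on input $G$ we get $\E|E_H|\ge Dn/(64\e^2)\ge\alpha n/(64\e^2)$.
\end{proof}

\section{Proofs of results in Section~\ref{sec: other}}

\begin{proof}[Proof of Corollary~\ref{cor: ego}]
An edge $e$ lies in $t_e+2$ of the networks $G_k$, and its weights in them sum to $1/2+2/4=1$. Hence $\sum_kM_k=L_G$. The shares of each edge sum to one by the definition of $\tau_e$. The network $G_k$ is connected and $\rho_k(e)=b_e^\tran M_k^{-1}b_e$, so the Cauchy--Schwarz inequality gives $L_e\preceq\rho_k(e)M_k$. Thus \eqref{eq: cover} holds, and Theorem~\ref{thm: general} gives \eqref{eq: spectral} and the size bound.

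The edges at $k$ have weight at least $1/4$ in $G_k$. By monotonicity of effective resistance, $\rho_k(e)\le4$ if $k$ is an endpoint of $e$, and $\rho_k(e)\le8$ if $k$ is a common neighbor. Therefore $\tau_e\le8/(t_e+4)$, and summing over $e$ gives $\alpha^*\le4\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: weighted}]
Only the inequality for a common neighbor $k$ differs from the proof of Theorem~\ref{thm: main}. By the Cauchy--Schwarz inequality,
$$
(x_i-x_j)^2\le\Big(\frac1{W_{ik}}+\frac1{W_{jk}}\Big)\Big[W_{ik}(x_i-x_k)^2+W_{jk}(x_j-x_k)^2\Big].
$$
The last bracket is at most $2x^\tran M_kx$. Hence $\theta_{ek}L_e\preceq4M_k$, which is the required inequality $a_{ek}L_e\preceq\tau_eM_k$.
\end{proof}

\end{document}
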